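# Prescribed covariances of log-normal coefficients: non-existence and sharp limits on the decay

Claude

*Autonomous unpublished manuscript*

Low-rank approximations of the stochastic Galerkin matrix have been derived for a log-normal coefficient whose own mean and covariance are prescribed, rather than those of its logarithm. This article asks which data can be prescribed in this way. We show that no log-normal field on a domain with interior points has the Gaussian covariance, whatever continuous mean function is chosen. We then determine how fast a non-increasing isotropic correlation function can decay if it is to be usable with every constant mean, variance and correlation length. The limit is exponential in dimension one and algebraic in dimensions four and higher. In dimensions two and three it has the form $\exp(-\sqrt r(\ln r)^\beta)$ and $\exp(-\exp(\beta\sqrt{\ln r}))$, and we find the critical value of $\beta$ in both cases.

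**Keywords:** log-normal random fields, stochastic PDEs, covariance models, positive definite functions, uncertainty quantification

**AMS Subject Classifications:** 60G60, 42A82, 35R60

## 1 Introduction

Let $D\subset\mathbb R^d$ be the closure of a non-empty bounded open set. We consider the stationary diffusion problem

$$-\operatorname{div}(\kappa\nabla u)=f\ \text{ in the interior of } D,\qquad u=0\ \text{ on }\partial D, \tag{1}$$

with a random conductivity $\kappa$. Espig, Hackbusch, Litvinenko, Matthies and Wähnert [3] approximate the stochastic Galerkin matrix of (1) in the canonical tensor format and bound the error in terms of the covariance of $\kappa$ itself. They start from the following hypothesis.

**Assumption 1.** *The conductivity is $\kappa=\exp\gamma$ for a Gaussian field $\gamma$. Its mean $m_\kappa>0$ and its covariance $\Gamma_\kappa$ are prescribed continuous functions.*

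The covariance of $\gamma$ is then

$$\Gamma_\gamma(x,y)=\ln\Big(1+\frac{\Gamma_\kappa(x,y)}{m_\kappa(x)m_\kappa(y)}\Big). \tag{2}$$

Hence the field exists if and only if (2) is well defined and positive definite. Throughout, positive definite is meant in the non-strict sense.

Matheron [9] pointed out that this is a real restriction on $\Gamma_\kappa$. See also [1], the cosmological examples in [15], and the recent study [2] of realisable moments. The criterion concerns one pair $(m_\kappa,\Gamma_\kappa)$ at a time, and it leaves two questions which we have not found treated in the literature. Can an unsuitable covariance be rescued by a non-constant mean? And how short-ranged can a correlation function be if its variance and correlation length are to remain free parameters?

The first question matters for [3], whose concrete rank estimates use $\Gamma_\kappa(x,y)=\exp(-a^2|x-y|^2)$. We prove that Assumption 1 fails for this covariance with every mean function.

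The main purpose of this article is to answer the second question. Call $\rho$ *admissible* if the covariance $\sigma^2\rho(a|x-y|)$ and the constant mean $m$ can be realised for all $\sigma,a,m>0$. Put

$$C_d=\sqrt\pi\,\frac{\Gamma(\frac{d+3}4)}{\Gamma(\frac{d+1}4)},\qquad\text{so that}\quad C_2=1.3110\ldots,\quad C_3=\frac\pi2, \tag{3}$$

where $\Gamma$ without a subscript is Euler's function. For non-increasing admissible $\rho$, the fastest possible growth of $-\ln\rho(r)$ as $r\to\infty$ is as follows.

| $d$ | growth of $-\ln\rho(r)$ | critical value of $\beta$ |
|---|---|---|
| $1$ | $r$ | |
| $2$ | $\sqrt r\,(\ln r)^\beta$ | $\beta_2=\log_2C_2=0.3907\ldots$ |
| $3$ | $\exp(\beta\sqrt{\ln r})$ | $\beta_3=\sqrt{2\ln C_3}=0.9503\ldots$ |
| $\ge4$ | $\ln r$ | |

For $d=2,3$ the stated growth is reached for every $\beta<\beta_d$ and is impossible for every $\beta>\beta_d$. In particular, no Matérn model is admissible in the plane, and no function $\exp(-r^p)$ with $p>0$ is admissible in space.

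The closest earlier results are Pólya-type theorems for radial functions, see e.g. [4]. Pasenchenko [10] proved that $(1-\sqrt{|x|})_+$ is positive definite on $\mathbb R^2$. Robert and Vargas [11, Lemma 3.2] proved that $\ln_+(1/|x|)$ is positive definite exactly for $d\le3$. Since $\ln(1+e^u)$ is a positive mixture of the functions $(u-L)_+$, these results cover $\exp(-\sqrt r)$ in the plane and the singular kernels $r^{-p}$ in space. Our examples decay strictly faster than these, and our obstructions assume no particular form of $\rho$. Admissibility also means that every mixture of the spectral law of $\rho$ with an atom at zero is infinitely divisible. Such mixtures on the line are a classical subject, see [13].

Section 2 collects the basic properties of admissible models. Section 3 contains the non-existence theorem and the limits on the decay. In Section 4 we construct models which show that these limits are sharp, and apply the results to standard covariances.

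## 2 Admissible covariance models

### 2.1 Definition and elementary inequalities

**Definition 2.1** (Admissible Model). *A continuous function $\rho:[0,\infty)\to\mathbb R$ with $\rho(0)=1$ is* admissible in dimension $d$ *if, for every $c>0$, we have $1+c\rho>0$ and the function $\ln(1+c\rho(|x|))$ is positive definite on $\mathbb R^d$.*

This agrees with the description in the introduction. Indeed, $c=\sigma^2/m^2$ in (2), and every finite set can be scaled and shifted into $D$. An admissible model is also admissible in all lower dimensions. We write

$$\Delta_tG(r)=G(r+t)+G(r-t)-2G(r).$$

**Lemma 2.2.** *An admissible model satisfies $0<\rho\le1$. Put*

$$\psi=-\ln\rho,\qquad G_L=\ln(1+e^{L-\psi})\quad(L\in\mathbb R).$$

*Then $\psi(2r)\le4\psi(r)$, and*

$$G_L(r)-G_L(r')\le(\psi(r')-\psi(r))_+, \tag{4}$$

$$\psi(R)-\psi(R\pm t)\le2\ln2+\Delta_tG_L(R)\qquad\text{for } L=\psi(R),\ 0<t\le R. \tag{5}$$

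*Proof.* Clearly $\rho\ge0$. A real positive definite function satisfies $G(r)\le G(0)$ and $G(0)-G(2r)\le4(G(0)-G(r))$. For $G=\ln(1+c\rho)$ and $c\to\infty$ this gives $\rho\le1$ and $\rho(2r)\ge\rho(r)^4$. By continuity at zero, $\rho>0$ everywhere.

Inequality (4) holds because $u\mapsto\ln(1+e^u)$ is increasing and 1-Lipschitz. For (5), use $G_L\ge\max(0,L-\psi)$ and $G_L(R)=\ln2$. ∎

### 2.2 Spectral representation

Let $j(s)=j_d(s)=\Gamma(\frac d2)(2/s)^{d/2-1}J_{d/2-1}(s)$. By Schoenberg's theorem [12], an admissible model has finite positive measures $\nu_L$ on $[0,\infty)$ with

$$G_L(r)=\int j(\omega r)\,\nu_L(d\omega).$$

Atoms at $\omega=0$ cancel in all differences below, so we integrate over $(0,\infty)$.

We use three standard facts on Bessel functions [14]. With $\mu=(d-1)/2$,

$$|j(s)|+|j''(s)|\le C\min(1,s^{-\mu}). \tag{6}$$

For $d=2,3$ and all $s>0$, both $j(s)$ and $-j''(s)$ are equal to

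$$b_d\,s^{-\mu}\cos(s-\tfrac{\pi\mu}2)+O\big(s^{-\mu}\min(1,1/s)\big),\qquad b_2=\sqrt{2/\pi},\quad b_3=1. \tag{7}$$

Finally, for $-n-1<\lambda<\frac12$,

$$\int_0^\infty s^\lambda J_n(s)\,ds=2^\lambda\,\frac{\Gamma(\frac{n+\lambda+1}2)}{\Gamma(\frac{n-\lambda+1}2)}. \tag{8}$$

**Lemma 2.3.** *There is a random variable $Z\in(0,1]$, depending only on $d$, such that $\phi(\xi)=\mathbb E\,j(\xi Z)$ is non-increasing, with $\phi(0)=1$ and $\phi(\infty)=0$. For every admissible model, every $L$ and every $s>0$,*

$$\int[\phi(s\omega)-\phi(2s\omega)]\,d\nu_L=\mathbb E[G_L(sZ)-G_L(2sZ)]\le\mathbb E(\psi(2sZ)-\psi(sZ))_+. \tag{9}$$

*Proof.* Let $\chi(|x|)$ be the self-convolution of the indicator of the ball of radius $\frac12$ in $\mathbb R^{d+2}$. Give $Z$ a density proportional to $\chi(r)r^{d-1}$. Since $j_d'(s)=-\frac sd\,j_{d+2}(s)$, the function $-\phi'(\xi)/\xi$ is a positive multiple of the Fourier transform of $\chi(|x|)$ in $\mathbb R^{d+2}$, which is a square. The limit at infinity follows from the Riemann–Lebesgue lemma. Fubini's theorem and (4) give (9). ∎

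## 3 Obstructions to Assumption 1

### 3.1 The Gaussian covariance

**Theorem 3.1.** *Let $\rho:\mathbb R\to\mathbb R$ be a non-constant positive definite function which extends to an entire function of finite order. Let $I$ be an interval of positive length. Then no log-normal field on $I$ with continuous mean has the covariance $\rho(x-y)$.*

*Proof.* Suppose that $\kappa=\exp\gamma$ is such a field, with mean $m$. Let $\mathcal H$ be the closed real span of the variables $g(x)=\gamma(x)-\mathbb E\gamma(x)$. It is non-trivial because $\rho(0)>0$. Fix a unit vector $\theta\in\mathcal H$. Then $f(x)=\mathbb E[\theta g(x)]$ does not vanish identically. For the Hermite polynomials $h_n$ we have

$$\mathbb E[(\kappa(x)-m(x))\,h_n(\theta)]=m(x)f(x)^n\qquad(n\ge1), \tag{10}$$

see e.g. [6]. This is the product formula on which the tensor approximation in [3] rests.

Let $\sigma$ be the spectral measure of $\rho$. The map $\kappa(x)-m(x)\mapsto e^{ix\omega}$ extends to an isometry into $L^2(\sigma)$. Since $\mathbb E\,h_n(\theta)^2=n!$, the function (10) coincides on $I$ with

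$$F_n(z)=\int e^{iz\omega}u_n(\omega)\,\sigma(d\omega)\qquad\text{for some $u_n$ with }\|u_n\|_{L^2(\sigma)}\le\sqrt{n!}.$$

An entire characteristic function is represented by its Fourier integral on all of $\mathbb C$, see [7, Chapter 7]. Thus $\int|e^{iz\omega}|^2d\sigma=\rho(2i\operatorname{Im}z)$, each $F_n$ is entire, and

$$|F_n(z)|\le\sqrt{n!}\,\exp(Cr^p)\qquad(|z|\le r,\ r\ge1),$$

where $C,p\ge1$ depend only on $\rho$.

The identities $F_{n+1}F_1^{n-1}=F_2^n$ hold on $I$ and hence on $\mathbb C$. So $F_1\cdot(F_2/F_1)^n$ is entire for every $n$, and $F_2/F_1$ has no poles. This quotient agrees with the continuous function $f=F_1/m$ on $I$, and we denote it by $f$ as well.

Let $T(r,F)$ be the mean of $\ln_+|F|$ over the circle $|z|=r$. Jensen's formula gives $T(r,1/F_1)\le T(r,F_1)+O(1)$ for $r\ge1$. From $f^n=F_{n+1}/F_1$ we obtain

$$n\,T(r,f)\le\tfrac12\ln(n+1)!+2Cr^p+O(1),$$

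uniformly in $n$. The choice $n=\lceil r^p\rceil$ yields $T(r,f)\le\frac p2\ln r+O(1)$. Therefore $f$ is a polynomial of degree at most $p/2$, see [5, Chapter 1].

This degree bound does not depend on $\theta$. By Lagrange interpolation, $g$ is an $\mathcal H$-valued polynomial, and $V(x)=\mathbb E\,g(x)^2$ is a polynomial of degree $2\deg g$. The variance of $\kappa$ is $m^2(e^V-1)=\rho(0)$. Multiplying by $f^2$ and continuing analytically, we get

$$F_1^2\,(e^V-1)=\rho(0)f^2\quad\text{on }\mathbb C.$$

The right-hand side has finitely many zeros, so $V$ is constant. Then $g$ and $m$ are constant, and so is $\rho$ near zero and hence everywhere. This is a contradiction. ∎

**Corollary 3.2.** *For $\Gamma_\kappa(x,y)=\sigma^2\exp(-a^2|x-y|^2)$ with $\sigma,a>0$, Assumption 1 fails for every mean function. For every continuous $m_\kappa>0$, the integral operator on $L^2(D)$ with kernel (2) has a negative eigenvalue.*

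*Proof.* Apply Theorem 3.1 on a segment in $D$. A continuous symmetric kernel on $D$ whose operator has no negative eigenvalue is positive definite, so the second claim follows from the first. ∎

**Remark 3.3.**

1. For a constant mean on the whole line, the Gaussian case follows from a classical fact. An entire infinitely divisible characteristic function has no zeros [7], whereas $1+ce^{-z^2}$ has some. Theorem 3.1 allows an arbitrary continuous mean, so that $\gamma$ need not be stationary.
2. The general error bound [3, Theorem 3.1] is not affected. The rank estimates [3, Theorem 3.3 and Corollary 3.4] concern data for which Assumption 1 cannot hold.
3. There is no obstruction to prescribing the Gaussian covariance for $\gamma$ instead of $\kappa$.

### 3.2 Limits on the decay

**Theorem 3.4.** *Let $\rho=e^{-\psi}$ be admissible in dimension $d$. As $r\to\infty$, the following holds.*

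*(a) If $d=1$, then $\psi(r)=O(r)$.*

*(b) If $d=2$ and $\rho$ is non-increasing, then $\psi(r)=O(\sqrt r(\ln r)^\beta)$ for every $\beta>\beta_2$.*

*(c) If $d=3$ and $\rho$ is non-increasing, then $\psi(r)=O(\exp(\beta\sqrt{\ln r}))$ for every $\beta>\beta_3$.*

*(d) If $d\ge4$, then $\psi(r)\le C\ln r+O(1)$ with an absolute constant $C$.*

*Without monotonicity, (b) holds for $\beta>\beta_2+1$ and (c) holds for $\beta>\sqrt{2\ln\pi}$.*

The function $G_L$ has a rounded kink on the sphere where $\psi=L$. The proof compares this kink with the high-frequency mass of $\nu_L$, which by (9) is controlled by the increments of $\psi$ at short distances. We begin with the two simple cases.

*Proof of (a).* Here $j=\cos$, so (4) gives

$$\Delta_1G_L(R)\le2\int(1-\cos\omega)\,d\nu_L=2(G_L(0)-G_L(1))\le2\psi(1).$$

By (5), $\psi(R)-\psi(R-1)\le2\ln2+2\psi(1)$ for all $R\ge1$. ∎

*Proof of (d).* We may take $d=4$. Put $H(r)=\max_{0\le s\le r}(\psi(2s)-\psi(s))$. Since $\phi(\xi)-\phi(2\xi)\ge c\xi^2$ on $[0,1]$, inequality (9) gives

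$$\int_{(0,1/s]}(s\omega)^2\,d\nu_L\le CH(r)\qquad(0<s\le r).$$

In particular, each interval $(2^i/r,2^{i+1}/r]$ with $i\ge0$ has mass at most $CH(r)$. Let $N\ge2$ be an integer, $t=r/N$ and $R\in[r,2r]$. By (6),

$$\begin{aligned}\Delta_tG_L(R)&\le C\int\min(1,(\omega t)^2)\min(1,(\omega r)^{-3/2})\,d\nu_L\\&\le CH(r)\Big(N^{-2}+\sum_{i\ge0}\min(1,4^{i}N^{-2})\,2^{-3i/2}\Big)\le CN^{-3/2}H(r).\end{aligned}$$

All constants are absolute. Summing (5) over $R=r+t,r+2t,\dots,2r$ yields

$$\psi(2r)-\psi(r)\le2N\ln2+CN^{-1/2}H(r).$$

Fix $N$ with $CN^{-1/2}\le\frac12$ and take the maximum over smaller $r$. This gives $H(r)\le4N\ln2$ for all $r$, which implies (d). ∎

### 3.3 Dimensions two and three

In this subsection $d\in\{2,3\}$ and $\rho$ is admissible. We put

$$\alpha=1-\mu=\frac{3-d}2,\qquad W(\xi)=\min(\xi^{3/2},\xi^{1/4}).$$

Note that $1-\cos\xi\le2\min(1,\xi^2)\le2W(\xi)$. Let $Q=1$ if $\rho$ is non-increasing, and $Q=2$ otherwise.

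**Lemma 3.5.** *For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ such that, for $R\ge C_\varepsilon t>0$ and $L=\psi(R)$,*

$$\psi(R)-\psi(R\pm t)\le C_\varepsilon+b_d\int(\omega R)^{-\mu}\big[Q(1-\cos\omega t)+\varepsilon W(\omega t)\big]\,d\nu_L.$$

*Proof.* Write $\xi=\omega t$, $\vartheta=\omega R-\pi\mu/2$ and $\varphi_k=(k-1)\pi\mu/2$. Let the integer $k\ge1$ and the real number $x$ range over bounded sets, and let $t/R$ be small. We claim that, uniformly in $\omega>0$,

$$\Delta_t[j(\omega\,\cdot)](kR+xt)=b_d(k\omega R)^{-\mu}\Big[-2(1-\cos\xi)\cos(k\vartheta+\varphi_k+x\xi)+O\big(\sqrt{t/R}\;W(\xi)\big)\Big]. \tag{11}$$

To see this, put $e(r)=j(\omega r)-b_d(k\omega R)^{-\mu}\cos(\omega r-\pi\mu/2)$. For $r=kR+O(t)$, formula (7) bounds both $|e(r)|$ and $\omega^{-2}|e''(r)|$ by

$$C(\omega R)^{-\mu}\big(t/R+(\omega R)^{-1/2}\big).$$

The second difference of $e$ gains a factor $C\min(1,\xi^2)$. Now (11) follows from $(\omega R)^{-1/2}=\sqrt{t/R}\,\xi^{-1/2}$ and $\min(1,\xi^2)\,\xi^{-1/2}\le W(\xi)$.

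For $Q=2$ it suffices to integrate (11) with $k=1$, $x=0$ and to use (5).

Now let $\rho$ be non-increasing. Then $0\le G_L\le\ln2$ on $[R,\infty)$. We may therefore add second differences near $2R,3R,\dots$ at a bounded cost, and these supply the higher harmonics in $\vartheta$. Fix an integer $n\ge4/\varepsilon$ and put $c_k=(n+1-k)/n$, so that $c_1=1$. Positivity of the Fejér kernel gives

$$-2\sum_{k=1}^nc_k\cos k\vartheta\le1+\frac1n. \tag{12}$$

For $2\le k\le n$ choose a real, integrable, compactly supported function $p_k$ with

$$\Big|\int p_k(x)e^{ix\xi}dx-e^{-i\varphi_k}\Big|\min(1,\xi^2)\le\frac{\varepsilon}{16n}W(\xi)\qquad(\xi>0).$$

To construct it, take $\zeta\in C_c^\infty(0,\infty)$ with $0\le\zeta\le1$ and $\zeta=1$ on a large interval $[1/M,M]$. The function $\zeta(|\xi|)e^{-i\varphi_k\operatorname{sgn}\xi}$ is the Fourier transform of a real Schwartz function, which we truncate far out. This works because $\min(1,\xi^2)/W(\xi)$ is at most one and tends to zero at $0$ and at $\infty$.

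If $R/t$ is large enough, (11) and (12) yield

$$\Delta_tG_L(R)+\sum_{k=2}^nc_kk^\mu\int p_k(x)\,\Delta_tG_L(kR+xt)\,dx\le b_d\int(\omega R)^{-\mu}\Big[\big(1+\tfrac1n\big)(1-\cos\xi)+\tfrac\varepsilon2W(\xi)\Big]d\nu_L.$$

Each second difference in the sum has modulus at most $2\ln2$. Moreover, $(1-\cos\xi)/n\le\frac\varepsilon2W(\xi)$. The claim follows from (5). ∎

Next we set up an induction over scales. For $\beta>0$ and $r\ge e$ let

$$\Theta(r)=\sqrt r(\ln r)^\beta\quad(d=2),\qquad\Theta(r)=\exp(\beta\sqrt{\ln r})\quad(d=3),$$

and let $\Theta(r)=\Theta(e)$ for $r<e$. The function $\Theta$ is non-decreasing. It satisfies $\Theta(\lambda r)/\Theta(r)\to\lambda^\alpha$ as $r\to\infty$ for each $\lambda>0$, and $\Theta(\lambda r)\le C\lambda^{\alpha+1/4}\Theta(r)$ for $\lambda\ge1$. Define

$$\Phi(r)=\int_1^r\Theta(s)\frac{ds}s,\qquad\tau=\tau(R)=\frac R{\Theta(R)},\qquad q_R=\Theta(\tau)\Big(\frac\tau R\Big)^\mu.$$

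For large $R$ we have $q_R=(\ln\tau/\ln R)^\beta$ if $d=2$, and $q_R=\exp(\beta\sqrt{\ln\tau}-\beta\sqrt{\ln R})$ if $d=3$. Hence $q_R$ tends to $q=2^{-\beta}$ and $q=e^{-\beta^2/2}$, respectively. In all four cases, the condition on $\beta$ in Theorem 3.4 says exactly that

$$Q\,C_d\,q<1. \tag{13}$$

Given $A,K\ge1$, let $\mathrm P(r)$ be the statement

$$\psi(s')-\psi(s)\le A\big(\Phi(s')-\Phi(s)+K\big)\qquad\text{for all }0<s\le s'\le r.$$

**Lemma 3.6.** *Assume (13). There are $T,K_0\ge2$ with the following property. For every $K\ge1$ there is $R_0$ such that, for all $A\ge1$ and $R\ge R_0$, the statement $\mathrm P(R/2)$ implies*

*(i) $\psi(R)-\psi(R-t)\le A(\Phi(R)-\Phi(R-t))$ for some $t\in[T\tau,T^3\tau]$,*

*(ii) $\psi(R)-\psi(R+t)\le AK_0$ for all $t\in[0,2T^3\tau]$.*

*Proof.* Let $L=\psi(R)$. For a function $k\ge0$ on $(0,\infty)$ put

$$\langle k\rangle=\int_0^\infty k(\xi)\frac{d\xi}\xi,\qquad F_k(y)=\frac1{A\Theta(\tau)}\int k(\omega\tau y)(\omega\tau)^\alpha\,d\nu_L.$$

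We use the two non-negative kernels

$$k_0(\xi)=\frac{\phi(\xi)-\phi(2\xi)}{\xi^\alpha},\qquad k_1(\xi)=b_d\,\frac{Q(1-\cos\xi)+\varepsilon W(\xi)}\xi.$$

For $y\le\Theta(R)/C_\varepsilon$, Lemma 3.5 reads

$$\psi(R)-\psi(R\pm y\tau)\le C_\varepsilon+A\,q_R\,y\,F_{k_1}(y). \tag{14}$$

The hypothesis controls $F_{k_0}$, and we shall transfer this control to $F_{k_1}$.

*Step 1: the bound for $F_{k_0}$.* If $y\le\Theta(R)/4$, then $2y\tau\le R/2$. So (9) and $\mathrm P(R/2)$ give

$$F_{k_0}(y)\le\frac{y^{-\alpha}}{\Theta(\tau)}\Big(\mathbb E\int_1^2\Theta(vy\tau Z)\frac{dv}v+K\Big).$$

The right-hand side is at most $C_K\max(y^{-1/2},y^{1/4})$. For fixed $y$ and $R\to\infty$ it converges to

$$m_0=\mathbb EZ^\alpha\int_1^2v^{\alpha-1}dv.$$

Now let $y>\Theta(R)/4$ with $R$ large. By Lemma 2.2 and $\mathrm P(R/2)$,

$$G_L(0)\le4\psi(R/2)+\ln2\le C_KA\,\Theta(R)\ln R.$$

The equality in (9) therefore gives

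$$F_{k_0}(y)\le\frac{y^{-\alpha}G_L(0)}{A\Theta(\tau)}\le\frac{C_K\ln R}{q_R}\le C_K\,y^{1/4},$$

where we used $\Theta(R)\ge(\ln R)^4$. None of these majorants depends on $A$. Since $k_1(z)\le C\min(z^{1/2},z^{-3/4})$, dominated convergence shows that, for fixed $\varepsilon,T,K$ and uniformly in $A$,

$$\int_0^\infty k_1(z)F_{k_0}(T^2/z)\frac{dz}z\le m_0\langle k_1\rangle+o(1)\qquad(R\to\infty). \tag{15}$$

*Step 2: the constants.* For $d=3$, Frullani's integral gives $\langle k_0\rangle=\ln2=m_0$. For $d=2$,

$$\langle k_0\rangle=(\sqrt2-1)\,\mathbb EZ^{1/2}\int_0^\infty\frac{1-J_0(s)}{s^{3/2}}ds=m_0\int_0^\infty\frac{J_1(s)}{\sqrt s}ds=\frac{m_0\,\Gamma(3/4)}{\sqrt2\,\Gamma(5/4)}$$

by (8). As $\int_0^\infty(1-\cos\xi)\xi^{-2}d\xi=\pi/2$, in both dimensions

$$\frac{m_0\langle k_1\rangle}{\langle k_0\rangle}=QC_d+O(\varepsilon).$$

Write $QC_dq=1-4\delta$, so that $\delta>0$. Choose first $\varepsilon$ and then $T\ge\max(2,C_\varepsilon/\delta)$ such that

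$$q\,m_0\langle k_1\rangle<(1-3\delta)\int_{1/T}^Tk_0(\xi)\frac{d\xi}\xi.$$

These choices do not depend on $K$ or $A$.

*Step 3: the transfer.* By Tonelli's theorem and the substitution $z=\omega\tau y$, the left-hand side of (15) equals

$$\int_0^\infty F_{k_1}(y)\,k_0(T^2/y)\frac{dy}y.$$

Restrict this integral to $[T,T^3]$. For large $R$ we find $y\in[T,T^3]$ with $q_RF_{k_1}(y)\le1-2\delta$. Put $t=y\tau$. By (14) and $C_\varepsilon\le\delta T$,

$$\psi(R)-\psi(R-t)\le A(1-\delta)y.$$

On the other hand, $\Phi(R)-\Phi(R-t)\ge y\,\Theta(R-t)/\Theta(R)\ge(1-\delta)y$ for large $R$, because $t/R\to0$. This proves (i).

For (ii), note that $\varepsilon W(\xi)\le\xi k_1(\xi)/b_d\le(4+\varepsilon)W(\xi)$. Moreover, $W$ is increasing and $W(\lambda\xi)\le\lambda^{3/2}W(\xi)$ for $\lambda\ge1$. With the same $y$, it follows that

$$y'F_{k_1}(y')\le C'\,yF_{k_1}(y)\qquad(0<y'\le2T^3),\qquad C'=(1+4/\varepsilon)(2T^2)^{3/2}.$$

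Thus (14) gives (ii) with $K_0=C_\varepsilon+C'T^3$. ∎

*Proof of Theorem 3.4 for $d=2,3$.* Take $T$ and $K_0$ from Lemma 3.6 and put $K=K_0+2T^3$. Enlarge the corresponding $R_0$ so that $1\le\tau(R)\le R/(2T^3)$ for all $R\ge R_0$. With $A=1+\max_{[0,R_0]}\psi$, the statement $\mathrm P(R_0)$ holds. We show that $\mathrm P(r)$ implies $\mathrm P(2r)$ for $r\ge R_0$.

Under $\mathrm P(r)$, both (i) and (ii) are available at every $R\in[R_0,2r]$. Let $0<s\le s'\le2r$. Starting at $s'$, move to the left by the steps in (i) as long as the current point is at least $\max(s,R_0)$. Each step has length at least one. So we stop at a positive point $s''<\max(s,R_0)$ with

$$\psi(s')-\psi(s'')\le A(\Phi(s')-\Phi(s'')).$$

If $s''\ge s$, then $s''<R_0$ and $\psi(s'')-\psi(s)\le A$, which suffices.

If $s''<s$, let $R\ge s$ be the point preceding $s''$. Then $s''\ge R/2$ and

$$s-s''\le T^3\tau(R)\le2T^3\tau(s''),\qquad\Phi(s)-\Phi(s'')\le2T^3.$$

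Furthermore $\psi(s'')-\psi(s)\le AK_0$. This follows from (ii) if $s''\ge R_0$, and from the choice of $A$ otherwise. Adding these inequalities proves $\mathrm P(2r)$.

Hence $\psi(r)\le\psi(1)+A(\Phi(r)+K)$ for all $r\ge1$. For $d=2$ we have $\Phi=O(\Theta)$. For $d=3$ we have $\Phi(r)\le\Theta(r)\ln r$, and the logarithm is absorbed by starting from a slightly smaller $\beta$. ∎

## 4 Models with the fastest decay

### 4.1 A sufficient condition

Let $d\in\{2,3\}$ and $\alpha=(3-d)/2$ as before. Put

$$S(s)=\sqrt{\pi s/2}\,J_{d/2}(s),\qquad B(t)=\int_0^tS(s)\,ds,\qquad h=\frac{d^2-1}4.$$

Then $S=-S''+hS/s^2$ and $|S(s)|\le C\min(1,s^{3/2})$. By (8),

$$h\int_0^\infty\frac{S(s)}{s^2}ds=C_d. \tag{16}$$

The positivity in the next lemma is classical, cf. [8]. We include a short proof.

**Lemma 4.1.** *We have $|S'|\le1$ and $|S|\le\sqrt2$ on $[2,\infty)$, and $B>0$ on $(0,\infty)$.*

*Proof.* The function $S'^2+(1-h/s^2)S^2$ has derivative $2hS^2/s^3\ge0$ and tends to one at infinity. This gives the two bounds, and also $|S|\le1.03$ on $[6,\infty)$. For $t\ge6$ it follows that

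$$B(t)=C_d-S'(t)-h\int_t^\infty\frac{S(s)}{s^2}ds\ge C_d-1-\frac{1.03\,h}6>0.$$

On $(0,6]$ the function $J_{d/2}$ has exactly one zero. So $B$ first increases from zero and then decreases to $B(6)>0$. ∎

**Theorem 4.2.** *For every $\lambda\in(1,C_d)$ there is $\eta>0$ with the following property. Let $w>0$ be an unbounded function on $(0,\infty)$ with locally Lipschitz derivative, such that*

$$0\le rw'(r)\le\eta w(r),\qquad r^2|w''(r)|\le\eta w(r)\quad\text{a.e.} \tag{17}$$

*Suppose that $\psi(r)=\int_0^rs^{\alpha-1}w(s)\,ds$ is finite and that*

$$w(r)\le\lambda\,w\big(\eta/\psi'(r)\big)\qquad\text{for all }r>0. \tag{18}$$

*Then $\rho=e^{-\psi}$ is admissible in dimension $d$.*

*Proof.* Fix $L$. Since $\psi(r)/\ln r\to\infty$, the function $G_L$ decays faster than every power. It suffices to show that its Fourier transform is non-negative at every frequency of modulus $\omega>0$. Put

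$$P=\frac1{1+e^{\psi-L}},\qquad p=-P'=\psi'P(1-P).$$

Then $G_L(r)=\int_r^\infty\psi'P\,ds$. The ball of radius $s$ has Fourier transform $(2\pi s/\omega)^{d/2}J_{d/2}(\omega s)$. Hence the Fourier transform of $G_L$ is a positive multiple of

$$\int_0^\infty w(s)P(s)S(\omega s)\,ds. \tag{19}$$

Let $v(s)=w(s/\omega)/w(1/\omega)$ and $I(t)=\int_0^tvS\,ds$. By Fubini's theorem, (19) is a positive multiple of $\int_0^\infty I(\omega R)\,p(R)\,dR$.

*Step 1: bounds for $I$.* Let $\delta=(C_d-\lambda)/3$ and $\eta\le\frac1{12}$. The function $v$ satisfies (17) and $v(1)=1$. Therefore

$$v(s)\le\max(1,s^\eta),\qquad|v(s)-1|\le\eta|\ln s|\max(1,s^\eta).$$

The differential equation for $S$ and two integrations by parts give

$$I(t)=-v(t)S'(t)+v'(t)S(t)-\int_0^tv''S\,ds+h\int_0^t\frac{vS}{s^2}ds.$$

For $t\ge2$, by (16), this equals $C_d-v(t)S'(t)+O(\eta+1/t)$ with an absolute implied constant. So there is $t_0\ge2$, depending only on $\delta$, such that for small $\eta$

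$$I(t)\ge C_d-\delta-v(t)S'(t)\qquad(t\ge t_0). \tag{20}$$

For $t\le t_0$ and small $\eta$ we have

$$I(t)=v(t)B(t)-\int_0^tv'B\,ds\ge v(t)\Big(B(t)-\eta\int_0^tB(s)\frac{ds}s\Big)\ge0.$$

Here we used that $B$ is positive and behaves like a multiple of $t^{(d+3)/2}$ at zero.

*Step 2: the inner range.* Choose $R_1>1/\omega$ with $v(\omega R_1)=\lambda+\delta$. Step 1 and $|S'|\le1$ show that $I(\omega R)\ge0$ for all $R\le R_1$.

*Step 3: the outer range.* For small $\eta$ we have $\omega R_1\ge\lambda^{1/\eta}\ge\max(t_0,1/\eta)$. By (18), $w(\eta/\psi'(R_1))>w(1/\omega)$, and hence $\psi'(R_1)<\eta\omega$.

Put $U(R)=v(\omega R)\,p(R)$. Logarithmic differentiation gives

$$|U'(R)|\le v(\omega R)\big(\psi'(R)+1/R\big)\,p(R).$$

The factor in front of $p$ is a multiple of $w^2R^{\alpha-1}+w/R$, which is non-increasing by (17). Since $\lambda+\delta<2$, it follows that $|U'|\le4\eta\omega p$ on $[R_1,\infty)$. As $U(\infty)=0$, integration by parts yields

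$$\Big|\int_{R_1}^\infty U(R)S'(\omega R)\,dR\Big|\le\frac{2\sqrt2}\omega\int_{R_1}^\infty|U'|\,dR\le12\eta\,P(R_1).$$

Together with (20) we obtain

$$\int_{R_1}^\infty I(\omega R)\,p(R)\,dR\ge(C_d-\delta-12\eta)\,P(R_1)\ge0.$$

All restrictions on $\eta$ depend only on $\lambda$ and $d$. ∎

### 4.2 Extremal and standard models

**Corollary 4.3.** *Parts (a) to (d) of Theorem 3.4 are sharp in the following sense.*

*(a) The model $e^{-r}$ is admissible for $d=1$.*

*(b) For $d=2$ and $0<\beta<\beta_2$ there is a decreasing admissible model with $\psi(r)\ge c\sqrt r(\ln r)^\beta$ for some $c>0$ and all large $r$.*

*(c) For $d=3$ and $0<\beta<\beta_3$ there is a decreasing admissible model with $\psi(r)\ge c\exp(\beta\sqrt{\ln r})$ for some $c>0$ and all large $r$.*

*(d) The model $(1+r^2)^{-1}$ is admissible in every dimension.*

*Proof.* (a) If $\psi$ is concave and increases to infinity, then $G_L$ is convex and decreases to zero. By Pólya's criterion [7] it is positive definite on $\mathbb R$.

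(b) Choose $\lambda\in(2^\beta,C_2)$ and take $\eta$ from Theorem 4.2. Put $w(r)=(\ln(r_0+r))^\beta$. For large $r_0$ this satisfies (17). The quotient $w(r)/w(\eta/\psi'(r))$ is at most

$$\Big(\frac{\ln(2r_0^2)}{\ln r_0}\Big)^\beta\quad\text{for }r\le r_0^2,\qquad\Big(\frac{\ln2r}{\ln\big(\eta\sqrt r\,(\ln2r)^{-\beta}\big)}\Big)^\beta\quad\text{for }r\ge r_0^2.$$

Both bounds tend to $2^\beta$ as $r_0\to\infty$, uniformly in $r$. So (18) holds for large $r_0$. Integrating $\psi'$ over $[r/2,r]$ gives the lower bound.

(c) Choose $\lambda\in(e^{\beta^2/2},C_3)$ and the corresponding $\eta$. Let $Y(u)=\beta\sqrt u$ for $u\ge u_0$, and continue $Y$ by its tangent for $u<u_0$. Put $w(r)=e^{Y(\ln r)}$. Near zero, $w$ is a multiple of a positive power of $r$, so $\psi$ is finite. For large $u_0$, condition (17) holds.

With $u=\ln r$ and $\ell(u)=Y(u)+\ln(1/\eta)$, condition (18) becomes

$$Y(u)-Y(u-\ell(u))\le\ln\lambda.$$

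This is clear if $\ell(u)\le0$. Otherwise concavity bounds the left-hand side by

$$\frac{\beta\,\ell(u_0)}{2\sqrt{u_0}}\quad\text{for }u\le u_0,\qquad\frac{\beta\,\ell(u)}{2\sqrt{u-\ell(u)}}\quad\text{for }u\ge u_0.$$

Both bounds tend to $\beta^2/2<\ln\lambda$ as $u_0\to\infty$, uniformly in $u$. Finally, $\psi(r)\ge w(r/e)$ gives the lower bound.

(d) We have

$$\ln\Big(1+\frac c{1+r^2}\Big)=\int_0^\infty e^{-sr^2}\,\frac{e^{-s}-e^{-(1+c)s}}s\,ds,$$

which is a positive mixture of Gaussians. ∎

**Corollary 4.4.** *The model $\exp(-r^p)$ with $p>0$ is admissible if and only if $d=1$ and $p\le1$, or $d=2$ and $p\le\frac12$. No Matérn model is admissible for $d\ge2$.*

*Proof.* A Matérn model is decreasing, and $\psi(r)/r$ has a positive limit. All negative statements thus follow from Theorem 3.4.

For $d=1$ and $p\le1$, the function $\psi$ is concave, as in Corollary 4.3 (a). For $d=2$ and $p\le\frac12$, formula (19) holds with the non-increasing function $w(s)=ps^{p-1/2}$. It then equals $\omega^{-1}\int_0^\infty B(\omega s)\,(-wP)'(s)\,ds$, which is non-negative by Lemma 4.1. ∎

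**Remark 4.5.**

1. Unlike the Gaussian covariance, a Matérn model can be used when $c=\sigma^2/m^2$ is small. Its spectral density dominates a multiple of its own self-convolution, so $C\rho-\rho^2$ is positive definite for some $C$. By the Schur product theorem, so is $C^{n-1}\rho-\rho^n$ for every $n$. The power series of the logarithm then shows that $\ln(1+c\rho)$ is positive definite for small $c$.
2. The model $(1+r^2)^{-1}$ is analytic and admissible in every dimension. It is therefore a consistent smooth replacement for the Gaussian covariance in the quadrature method of [3]. The extremal models in Corollary 4.3 (b) and (c) are not differentiable at the origin.
3. We have not decided the critical cases $\beta=\beta_2$ and $\beta=\beta_3$, nor whether non-monotone models can exceed these values. The proofs of Theorem 3.4 for $d\ge2$ use isotropy.
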